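# Multi-Round Matchings with Diminishing Returns in Randomized Subcubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-round matching, agents share resources over $k$ rounds. The compatibility graph is fixed, but each agent is available only in some rounds and values the total number of rounds it receives. Trabelsi et al. (2023) maximize total benefit under diminishing returns by making one copy of the graph per round. With $n$ agents and $n$ resources, this takes $kn^{2+o(1)}$ time on dense graphs even with an almost-linear time flow algorithm.

We show that the copies need not be written down. For $k\le n^{O(1)}$, a randomized algorithm finds an exact optimum with high probability in time
$$kn^{2+o(1)}\big/\min\{k,n^{1/4}\}^{1/100}.$$
For $k=n$ this is $n^{3-1/400+o(1)}$. The bound holds more generally for minimum-cost circulation in $k$ uncapacitated, zero-cost copies of one bipartite graph, coupled by $O(nk)$ arbitrary arcs with polynomially bounded integer data. The algorithm uses fast matrix multiplication and improves on the known bound only for dense graphs.

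## 1 Introduction

Shared offices and classrooms are allocated again and again under the same compatibility constraints. From one day to the next, only the set of available agents changes. Trabelsi, Adiga, Kraus, Ravi and Rosenkrantz (2023) model this as a $k$-round matching problem. Their main algorithm solves the total benefit problem, MaxTB-MRM, when benefits have diminishing returns. It also decides whether all demands can be met and maximizes utilitarian and Rawlsian welfare.

Their reduction copies each edge once per round. Thus an input of size $O(n^2+nk)$, whose solution has size $O(nk)$, becomes a network with up to $kn^2$ arcs. Flow algorithms already run in time almost linear in the size of this network. A polynomial improvement must therefore exploit the fact that all rounds use the same graph.

Matrix multiplication can perform one simple operation in many rounds at once. However, the rounds are coupled. Giving an agent a room on Monday may release a room on Thursday, which starts another chain of reassignments. These chains appear to force us to process the rounds one at a time. We show that almost all of the work can nevertheless be shared.

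**Summary of contributions:**

(a) *Circulations in repeated networks.* We compute an exact minimum-cost circulation in $k\le n^{O(1)}$ copies of a bipartite graph within the time stated in the abstract (Theorem 4.1). The copied arcs have zero cost and infinite capacity. The $O(nk)$ other arcs may join arbitrary nodes and have polynomially bounded integer costs and capacities. The algorithm is randomized.

(b) *Multi-round matching.* The same bound holds for MaxTB-MRM with nondecreasing benefits that have diminishing returns, and for the feasibility, utilitarian and Rawlsian problems (Theorem 5.1). These are all the problems for which Trabelsi et al. give polynomial-time algorithms.

(c) *The role of matrix multiplication.* Any truly subcubic algorithm for the utilitarian problem with $k=n$ detects triangles in truly subcubic time (Proposition 5.2).

Table 1 compares the bounds. They are asymptotic, and we make no claim of practical speed.

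| Number of rounds | Expansion followed by Chen et al. (2022) | This paper |
|---|---|---|
| $k\le n^{1/4}$ | $kn^{2+o(1)}$ | $k^{0.99}n^{2+o(1)}$ |
| $n^{1/4}\le k\le n^{O(1)}$ | $kn^{2+o(1)}$ | $kn^{2-1/400+o(1)}$ |

*Table 1: Randomized running times on dense compatibility graphs.*

## 2 Related Work

Trabelsi et al. (2023) solve MaxTB-MRM by weighted matching on the expanded graph. Trabelsi et al. (2025) study advice on relaxing restrictions. Caragiannis and Narang (2022) and Lim, Neoh and Teh (2025) consider welfare and fairness in other repeated matching models.

Time-expanded networks go back to Ford and Fulkerson (1958). Chen et al. (2022) solve minimum-cost flow in almost-linear time, and Dadush et al. (2025) give faster strongly polynomial bounds for maximum flow in time-expanded networks. These running times are at least the size of the expansion.

The closest result concerns reachability. Bringmann et al. (2024) conjectured that simulating a dense nondeterministic automaton takes time almost proportional to the size of its layered expansion. A recent note (arXiv:2612.28350) refutes this. That problem is a reachability question in a repeated network. We solve exact minimum-cost circulation, and we do not require the copies to be arranged in layers.

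Several ingredients have known origins.

- Giving each vertex about one unit of weight is in the spirit of Lee and Sidford (2014).
- Using a short Euclidean path to postpone and batch updates follows Cohen, Lee and Song (2019) and van den Brand et al. (2020).
- Our inner loop adapts the dual method of van den Brand et al. (2024), with the power barrier of Chen et al. (2022).
- Larsen and Williams (2017) store the sparse parts of a matrix to speed up later queries.

Other borrowed arguments are credited where they occur. To our knowledge, a polynomial improvement over the size of the expansion has not been published for MaxTB-MRM.

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

The compatibility graph $G(X,Y,E)$ has at most $n$ agents $X$ and at most $n$ resources $Y$. We store its adjacency matrix. Throughout, $k\le n^{O(1)}$ and $n$ is sufficiently large. Logarithms have base 2, $a_+=\max\{a,0\}$, and $\hat O$ hides factors $n^{o(1)}$. High probability means $1-n^{-c}$ for any fixed $c$. A *rectangle* is a set $X'\times Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$.

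We use four published results.

**(T1)** (Chen et al. 2022.) An integral minimum-cost circulation on $m$ arcs with polynomially bounded integer data can be found with high probability in $m^{1+o(1)}$ time.

**(T2)** (Coppersmith 1997.) A $b^4\times b$ matrix and a $b\times b^4$ matrix can be multiplied in $b^{8+o(1)}$ operations.

**(T3)** (Miller, Peng and Xu 2013.) For an unweighted graph on $O(n)$ vertices and $0<\beta<1/2$, one can sample in near-linear time a partition into parts of diameter $O(\log n/\beta)$ that cuts each edge with probability at most $\beta$.

**(T4)** (The min-ratio cut data structure of van den Brand et al. 2024.) One can maintain an undirected graph with quasi-polynomially bounded capacities $u_{ab}$, a vertex vector $\gamma$ summing to zero, and vertex potentials $z$, as follows.

- One can insert vertices, insert and delete edges, transfer an amount between two entries of $\gamma$, and read a potential.
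- After each update, the structure returns $\langle\gamma,1_C\rangle$ and an upper bound $\bar u$ on the capacity of an implicit cut $C$. For a known $\kappa=n^{o(1)}$,
$$\frac{\langle\gamma,1_C\rangle}{\bar u}\le\frac1\kappa\min_v\frac{\langle\gamma,v\rangle}{\|v\|_u},\qquad\text{where }\|v\|_u=\sum_{ab}u_{ab}|v_a-v_b|.$$
- A *step* adds $h1_C$ to $z$, for any chosen $0<h\le1/\bar u$. It then reports a set of edges. For a fixed threshold $\zeta$, this set includes every edge for which $u_{ab}(z_a-z_b)$ has changed by at least $\zeta$ since the edge was inserted or last reported.

Over $n^{O(1)}$ operations, the amortized time per operation is $n^{o(1)}$, and there are $n^{o(1)}/\zeta$ reports per step on average. The guarantees hold with high probability against adaptive updates.

### 3.2 Multi-round Matching

A benefit function is *valid* if it vanishes at 0, is nondecreasing, and has nonincreasing increments. We do not need the normalization of increments used by Trabelsi et al.

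**Multi-Round Matching to Maximize Total Benefit (MaxTB-MRM)**

*Instance:* $G$ and $k$; for each agent $x_i$, a set $K_i\subseteq\{1,\dots,k\}$, a demand $\rho_i\le|K_i|$ and a benefit function $\mu_i$.

*Requirement:* Find one matching of $G$ per round, with each $x_i$ matched in $\ell_i\le\rho_i$ rounds of $K_i$ and in no others, that maximizes $\sum_i\mu_i(\ell_i)$.

The feasibility problem MRM asks for $\ell_i=\rho_i$ for all $i$. Utilitarian welfare is $\sum_i\ell_i$. Rawlsian welfare is the minimum of $\ell_i/\rho_i$ over agents with positive demand.

### 3.3 Repeated Networks

**Minimum-Cost Circulation in a Repeated Network (RN-MCC)**

*Instance:* $G$, $k$ and the following network. It has a copy $V_t$ of $X\cup Y$ for each round $t$, and $O(nk)$ further nodes. In each round, each edge $\{x,y\}$ gives an *implicit* arc $x\to y$ of zero cost and infinite capacity. There are also $O(nk)$ *explicit* arcs between arbitrary nodes, with integer capacities and costs of absolute value $n^{O(1)}$.

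*Requirement:* List the nonzero values of an integral minimum-cost circulation.

We refer to implicit arcs as edges.

## 4 Circulations in Repeated Networks

**Theorem 4.1.** *For $k\le n^{O(1)}$, RN-MCC can be solved with high probability in time $\hat O(gkn^2)$, where $g=\min\{k,n^{1/4}\}^{-1/100}$.*

We follow a path of regularized dual solutions. While the potentials of a round change little, a short list of its edges controls all the others. The path is short, so these lists are rebuilt rarely, and their rebuilding can be batched. A round that changes abruptly is read in full, and this work is charged to a decrease in the objective.

By (T1) we may assume $g\le1/4$. Set
$$q=kg^{50}n,\qquad\tau_0=g^{13}\sqrt n,\qquad\tau_1=g^{12}\sqrt n,\qquad\tau_2=g^{11}\sqrt n.$$
Since $g\ge n^{-1/400}$, we have $q\ge kn^{0.875}$ and $\tau_0^2\ge n^{0.935}$.

### 4.1 A Regularized Dual

Let $U\ge8$ be a polynomially bounded power of two that exceeds the number of nodes times the largest absolute cost. A *point* $p$ gives each node a potential in $[0,U]$. The *slack* of an edge $e=(x,y)$ is $s_e(p)=p_x-p_y$. A point is *feasible* if all slacks are nonnegative. Put
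$$P(p)=\sum_{\text{explicit }(a,b)}\mathrm{cap}_{ab}\,(p_b-p_a-\mathrm{cost}_{ab})_+.$$

For a set $S$ of edges, let $P^*_S$ be the minimum of $P$ over points with nonnegative slack on $S$. By duality, $-P^*_S$ is the minimum cost of a circulation that uses only $S$ and the explicit arcs. The range $[0,U]$ suffices because residual shortest-path distances give optimal potentials. In particular, $P^*_S$ is an integer. We write $P^*$ when $S$ contains all edges. Our goal is a small $S$ with $P^*_S=P^*$.

Fix a sufficiently small power of two $\eta=n^{-\Theta(1)}$. A *block* of round $t$ is a triple $(u,\sigma,d)$, where $u\in V_t$, and $\sigma\in[\eta,4U]$ and $d\in[n^{0.9},8n]$ are powers of two. There are $\nu=O(kn\log^2n)$ blocks in total. For a slack vector $s\ge0$, the value of the block is
$$\min_{0\le\xi\le1}\ \frac{\xi^2}{2}+\frac1{2d}\sum_{e\ni u}\Big(1-\xi-\frac{s_e}{\sigma}\Big)_+^2.\tag{1}$$
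At the minimizer put $f_e=(1-\xi-s_e/\sigma)_+/d$. Differentiation gives $\xi=\sum_{e\ni u}f_e$. The *vector* of the block is $(\xi,(\sqrt d f_e)_{e\ni u})$. Its squared norm is twice (1), and hence at most 1.

Let $\psi_t(p)$ be the concatenation of the block vectors of round $t$ for the slacks $s(p)_+$. We use three distances.

- For a round, $\Delta_t(p,z)=\|\psi_t(p)-\psi_t(z)\|_2$.
- For a vertex $u$, $\Delta_u$ uses only the coordinates $\xi$ of $u$'s blocks and the coordinates of edges at $u$. The latter are taken from the blocks of both endpoints.
- For $W\subseteq V_t$, $\Delta_W=(\sum_{u\in W}\Delta_u^2)^{1/2}$.

All three satisfy the triangle inequality, and $\Delta_W\le\sqrt2\,\Delta_t$.

The algorithm works with a sample of (1). Let $H_t$ contain each edge of round $t$ independently with probability $n^{-1/2}$, so $|H_t|=O(n^{1.5})$ with high probability. A point is *admissible* if it has nonnegative slack on $H=\bigcup_tH_t$. Let $\varphi$ be the piecewise linear interpolation of $a\mapsto a_+^2$ at multiples of $1/\lceil n^{0.15}\rceil$. For admissible $p$ define
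$$R_t(p)=\sum_{(u,\sigma,d)}\ \min_{0\le\xi\le1}\Big[\frac{\varphi(\xi)}2+\frac{\sqrt n}{2d}\sum_{e\in H_t,\,e\ni u}\varphi\Big(1-\xi-\frac{s_e(p)}\sigma\Big)\Big].$$
Put $R=\sum_tR_t$ and $F_\lambda=\lambda P+R$. Each $R_t$ is convex and nonincreasing in the slacks, and $0\le R\le\nu/2$.

**Lemma 4.2.** *With high probability, the following hold for every round $t$ and all admissible $p,z$.*

1. $\big|R_t(p)-\tfrac12\|\psi_t(p)\|^2\big|\le n^{0.86}$.
2. $\Delta_t(p,z)^2\le4\big[R_t(p)+R_t(z)-2R_t(\tfrac{p+z}2)\big]+16n^{0.86}$.
3. *If all but $n$ edges of $H_t$ have slacks at $p$ and $z$ that agree within a factor $1\pm O(n^{-0.3})$, then $\Delta_t(p,z)^2=O(n^{0.86})$.*

**Proof idea:** Combine the parallelogram law with uniform convergence. See Section A.1 of the supplement.

The algorithm compares distances with thresholds by sampling. A test "$\Delta>a$" answers yes if $\Delta>a$ and no if $\Delta\le a/2$. Section A.2 shows that testing $\Delta_t$ takes $\hat O(n)$ time, and that all vertex and cell tests for a round take $\hat O(n^{1.7})$ time.

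### 4.2 Cells and Skeletons

Fix a round and a *base point* $\bar p$ whose slacks are all at least $\eta$. Let $\Lambda=2^{\lceil\sqrt{\log n}\rceil}$ and $\varepsilon=\Lambda^{-6}$. A vertex $u$ is *calm* at $z$ if $\Delta_u(z,\bar p)\le\varepsilon$.

A *cell* consists of a scale $\sigma$, a rectangle $X'\times Y'$ and a vertex set $W\supseteq X'\cup Y'$. The base potentials of $X'\cup Y'$ must lie in an interval of length $2\sigma$. The edges of the cell are the edges in its rectangle. The cell is a *home* of such an edge $e$ if $s_e(\bar p)>\sigma/2$.

**Lemma 4.3.** *In $\hat O(n^{1.7})$ time one can construct cells such that every edge has a home and every vertex lies in $n^{o(1)}$ of the sets $W$. Given a tolerance $\tau\ge\tau_0$ for each cell, one can in the same time divide the edges of each cell into* safe *and* unsafe *ones. With high probability:*

1. *A cell has $\hat O(\tau^2|W|)$ unsafe edges. They are exactly the edges in $n^{o(1)}$ explicitly given rectangles.*
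2. *Let $z$ be any point with $\Delta_W(z,\bar p)\le\tau$. If $u$ and $v$ are calm at $z$ and are joined by a path of at most three safe edges of the cell, then*
$$|(z_u-z_v)-(\bar p_u-\bar p_v)|\le\sigma/4.$$

**Proof idea:** Attach every vertex to a random neighbor and join these neighbors through a few random edges. An edge is safe if its ends are likely to be close in the resulting graph. See Section A.3.

The *quota* of a cell is $Q=\Lambda^{13}\tau^2$. If $\Delta_W(z,\bar p)\le\tau$, at most $\tau^2/\varepsilon^2=Q/\Lambda$ vertices of $W$ are not calm at $z$.

**Definition 4.4.** A *skeleton* of an edge set $C$ is a subset of $C$ that contains, for each cell:

- all unsafe edges of $C$ in the cell, and
- at each vertex, either all or at least $Q$ of its safe edges of $C$ in the cell.

For a listed set $C$, one scan finds a skeleton that takes $\hat O(\tau^2|W|)$ edges per cell. The scan costs $\hat O(|C|)$.

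Fix a feasible point $p$ and another point $z$. An edge has *stretch at most $a$* if $s_e(z)\ge-a\,s_e(p)$.

**Lemma 4.5.** *Suppose all edges of a skeleton of $C$ have stretch at most $a\ge0$. Let $e\in C$ have both ends calm at $p$, and let a home of $e$ satisfy $\Delta_W(p,\bar p)\le\tau$ and $\Delta_W(z,\bar p)\le\tau$. Then $e$ has stretch at most $18a+9$.*

**Proof.** We may assume that $e=(x,y)$ is not in the skeleton. Then $e$ is safe in its home, and each of its ends has at least $Q$ safe skeleton edges there. Since $Q>2Q/\Lambda$, we can choose such edges $(x,y')$ and $(x',y)$ with $x'$ and $y'$ calm at both $p$ and $z$.

Lemma 4.3 at $p$ gives $s_e(p)\ge\sigma/4$. It also bounds the slacks of the two chosen edges at $p$ by $9\sigma/4$. Applied at $z$ to the path $y',x,y,x'$, it gives $z_{x'}-z_{y'}\le9\sigma/4$. Therefore
$$s_e(z)=s_{xy'}(z)+s_{x'y}(z)-(z_{x'}-z_{y'})\ge-(2a+1)\tfrac{9\sigma}4\ge-(18a+9)s_e(p).\qquad\square$$

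### 4.3 Two Lists for Each Round

Let $p$ be the current point of the algorithm. Each round keeps a *coarse base* $p^c$ and a *fine base* $p^f$, which are earlier values of $p$.

Call a cell at $p^c$ *large* if $|W|\ge g^8n$, and *small* otherwise. The *coarse skeleton* is a skeleton of all edges of the round at base $p^c$. It uses tolerance $4\tau_2$ in large cells and $4\tau_1$ in small cells.

The list $C_1$ consists of:

- the coarse skeleton;
- all edges at vertices with $\Delta_u(p^f,p^c)>\varepsilon/2$;
- all edges of small cells with $\Delta_W(p^f,p^c)>\tau_1$.

The *fine skeleton* is a skeleton of $C_1$ at base $p^f$, with tolerance $4\tau_0$ in every cell. The list $C_0$ consists of the fine skeleton and all edges at vertices with $\Delta_u(p,p^f)>\varepsilon/2$.

To *refresh* a round, we do the following. If $\Delta_t(p,p^c)>\tau_2$, we reset both bases to $p$. Otherwise, if $\Delta_t(p,p^f)>\tau_0$, we reset the fine base to $p$. We rebuild whatever depends on a reset base, and we always recompute $C_0$. Afterwards
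$$\Delta_t(p,p^f)\le\tau_0,\qquad\Delta_t(p,p^c)\le\tau_2,\qquad\Delta_t(p^f,p^c)\le\tau_2.\tag{2}$$

The next lemma is the only place where we use that all rounds share one graph.

**Lemma 4.6.** *For any $r$ rounds, coarse skeletons of size $\hat O(g^{22}n^2)$ each can be computed together, with high probability, in time $\hat O(rg^{12}n^2+g^{-72}n^2)$.*

**Proof idea:** Each skeleton is the set of edges in a few sparse rectangles. Matrix multiplication lists these for all $r$ rounds at once. See Section A.4.

**Lemma 4.7.** *After a refresh, $|C_0|=\hat O(g^{26}n^2)$ and $|C_1|=\hat O(g^{14}n^2)$. Recomputing $C_0$ takes $\hat O(g^{26}n^2)$ time, and resetting the fine base takes $\hat O(g^{14}n^2)$ time. Moreover, for every point $z$:*

1. *If $\Delta_t(z,p)\le\tau_0$ and all edges of $C_0$ have stretch at most $0$, then all edges of $C_1$ have stretch at most $9$.*
2. *If $\Delta_t(z,p)\le\tau_1$ and all edges of $C_0\cup C_1$ have stretch at most $10$, then all edges of the round have stretch at most $189$.*

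**Proof.** By (2), the vertex tests select $\hat O(\tau_0^2)$ vertices for $C_0$ and $\hat O(\tau_2^2)$ vertices for $C_1$. The edges at a vertex are read in $O(n)$ time. The sum of $\Delta_W(p^f,p^c)^2$ over all cells is $\hat O(\tau_2^2)$. Hence $\hat O(g^{-2})$ small cells are selected, each with at most $g^{16}n^2$ pairs. The fine skeleton has $\hat O(\tau_0^2n)$ edges. This gives the sizes and times.

For (1), an edge of $C_1\setminus C_0$ has both ends calm at $p$ relative to $p^f$. In every cell, $p$ and $z$ are within $2\sqrt2\tau_0\le4\tau_0$ of $p^f$. Apply Lemma 4.5.

For (2), an edge outside $C_0\cup C_1$ has both ends calm at $p$ relative to $p^c$, by the triangle inequality. If its home is large, $p$ and $z$ are within $\sqrt2(\tau_1+\tau_2)\le4\tau_2$ of $p^c$ there. If its home is small, that cell was not selected, so they are within $\tau_1+\sqrt2(\tau_0+\tau_1)\le4\tau_1$. Apply Lemma 4.5 again. $\square$

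### 4.4 One Improvement Step

Call a point *regular* if all its slacks are at least $\eta$ and all its potentials lie in $[\eta,U-\eta]$.

**Lemma 4.8.** *Let $p$ be regular, let all rounds be refreshed, and let $n^{-O(1)}\le\lambda\le n^{O(1)}$. In $\hat O(kg^{26}n^2)$ time one can find, with high probability, either*

- *(a) a feasible point $p'$ with $F_\lambda(p')\le F_\lambda(p)-q/200$, or*
- *(b) an edge set $S\supseteq H$ such that $F_\lambda(z)\ge F_\lambda(p)-2q$ for every point $z$ with nonnegative slack on $S$.*

**Proof.** We move a point $z$, starting at $p$ and keeping it admissible. Each round starts in stage 0 and may be *upgraded* twice. The stages impose the following cumulative constraints.

- Stage 0: $s_e(z)\ge0$ on $H_t\cup C_0$.
- Stage 1: $s_e(z)\ge-10s_e(p)$ on $C_1$.
- Stage 2: $s_e(z)\ge-190s_e(p)$ on all edges of the round.

If round $t$ is in stage $j_t$, the objective is
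$$\Psi(z)=\lambda\big(P(z)-P(p)\big)+\sum_t\Big[\big(1-\tfrac{j_t}2\big)\big(R_t(z)-R_t(p)\big)+j_t\big(R_t(\tfrac{p+z}2)-R_t(p)\big)\Big].$$
It is convex, and initially it equals $F_\lambda(z)-F_\lambda(p)$. An upgrade of round $t$ subtracts the nonnegative quantity
$$\tfrac12\big[R_t(z)+R_t(p)-2R_t(\tfrac{p+z}2)\big]\ \ge\ \tfrac18\Delta_t(z,p)^2-2n^{0.86}.\tag{3}$$
This decrease will pay for the new constraints.

*Linear form.* For each block introduce the variable $z_u+\sigma\xi$ if $u$ is an agent, and $z_u-\sigma\xi$ if $u$ is a resource. For the midpoint terms use separate variables, with $2\sigma$ in place of $\sigma$. Every term of $\Psi$ then becomes a constant or a nonnegative combination of terms $(z_a-z_b-c)_+$. Replace each such term by $z_h-z_b$, where $z_h$ is a new variable with $z_h\ge z_b$ and $z_h\ge z_a-c$.

We measure potentials relative to a ground variable. This lets us impose the range $[0,U]$ on the nodes, and a sufficiently wide polynomial range on the auxiliary variables. We obtain a linear objective $L\ge\Psi$, with equality for the best auxiliary values. Each constraint has the form $r_i=z_a-z_b+c_i\ge0$.

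The regularizer of a round needs $\hat O(n^{1.65})$ variables and constraints. We initialize the auxiliary variables so that $L\le1$ and every $r_i\ge n^{-O(1)}$. At an upgrade we discard the auxiliary variables of that round's regularizer. We create new ones in the same way, within 1 of the best objective value.

*Descent.* Give the constraints of $H$ weight $w_i=n^{0.3}$, and all others weight 1. Let $M=\hat O(kg^{26}n^2)$ bound the total weight ever inserted; we justify this bound below. With $\alpha=1/\log n$, put
$$\Phi=\frac MqL+\sum_iw_ir_i^{-\alpha}.$$
Each insertion adds $O(w_i)$ to $\Phi$, and all other changes will decrease it. We stop as soon as $L\le-q$. Until then,
$$-M\le\Phi\le O(M)\qquad\text{and}\qquad\sum_iw_ir_i^{-\alpha}=O(M).\tag{4}$$
In particular $2^{-O(\log^2n)}\le r_i\le n^{O(1)}$. Thus $r_i^{-\alpha}=\Omega(1)$, and polylogarithmic precision suffices.

We use (T4) with one edge per constraint and $\zeta=c/\kappa$, for a small constant $c$. Let $\tilde r_i$ be the value of $r_i$ at its insertion or latest report. We maintain
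$$u_i=w_i\tilde r_i^{-1-\alpha},\qquad\gamma=\frac Mq\nabla L-\alpha\sum_iu_i\nabla r_i.$$
The reports guarantee $r_i=(1\pm O(\zeta/w_i))\tilde r_i$.

Suppose some $z^*$ satisfies the current constraints and has $L(z^*)\le-2q$. Let $v=z^*-z$. The change $v_i$ of $r_i$ along $v$ is at least $-r_i$, so $v_i\ge|v_i|-2r_i$. Hence
$$\langle\gamma,v\rangle\le-M-\alpha\|v\|_u+2\alpha\sum_iu_ir_i\le-\alpha\|v\|_u,$$
by (4) and $\alpha=o(1)$. So (T4) returns a ratio of at most $-\alpha/\kappa$.

If the returned ratio is larger, no such $z^*$ exists. We then return the set $S$ of edges that carry a constraint. A point with nonnegative slack on $S$ satisfies all stage constraints, and $\Psi\le F_\lambda-F_\lambda(p)$. This gives (b).

Otherwise we take a step with $h=\zeta/\bar u$. Its $u$-norm is at most $\zeta$, so each $r_i$ changes by a factor $1\pm O(\zeta/w_i)$. Thus $\Phi$ changes by at most
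$$-\alpha\zeta/\kappa+O(\alpha\zeta^2)\le-\alpha\zeta/(2\kappa).$$
There are therefore $\hat O(M)$ steps and $\hat O(M)$ reports.

*Upgrades.* Consider a round in stage $j<2$. After each step, if its constraints from $H_t$ have been reported at least $n$ times since its last test, we test $\Delta_t(z,p)>\tau_j/2$. If the answer is yes, we upgrade the round. The tests take $\hat O(M)$ time in total.

Up to and including the step that triggers a test, all but $n$ slacks of $H_t$ change by a factor $1\pm O(n^{-0.3})$. By Lemma 4.2(3), the round moves by $o(\tau_0)$ during that time. Hence $\Delta_t(z,p)\le\tau_j$ throughout stage $j$. Lemma 4.7 now shows that each edge constraint inserted at an upgrade has $r_i\ge s_e(p)\ge\eta$, as required. It also shows that every edge always has stretch at most 190.

By (3), an upgrade from stage $j$ lowers $L$ by at least $\tau_j^2/200$. As long as the inserted weight is at most $M$, the bounds on $\Phi$ limit the sum of these decreases to $O(q)$, apart from the last one. The constant does not depend on $M$. Including one further upgrade, the inserted weight is therefore
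$$\hat O\Big(kg^{26}n^2+\frac q{\tau_0^2}\,g^{14}n^2+\frac q{\tau_1^2}\,n^2+n^2\Big)=\hat O(kg^{26}n^2).$$
Here we used $n^{1.8}\le g^{26}n^2$ and $kg^{26}\ge1$. Taking $M$ to be this bound, induction on the upgrades shows that it is never exceeded. The bound also covers reading the whole matrix at each upgrade to stage 2.

*Success.* If we reach $L\le-q$, let $p'=p+(z-p)/200$. This point is feasible because all stretches are at most 190. By convexity,
$$F_\lambda(p')-F_\lambda(p)\le\frac1{200}\Big[\lambda\big(P(z)-P(p)\big)+2\big(R(\tfrac{p+z}2)-R(p)\big)\Big]\le\frac{\Psi(z)}{200}\le-\frac q{200}.$$
This gives (a). $\square$

### 4.5 The Algorithm

Let $p^\circ$ equal $2U/3$ on copies of agents and $U/3$ elsewhere. To *center* a feasible point $p$, replace it by $(1-\eta)p+\eta p^\circ$ and round to multiples of $\eta^3$. The result is regular. The function $F_\lambda$ is convex, nonnegative and $n^{O(1)}/\eta$-Lipschitz. For sufficiently small $\eta$, centering therefore increases it by at most 1 for every $\lambda$ used below.

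Put $\theta=\sqrt{q/\nu}/10$. Figure 1 gives the algorithm.

> 1. Sample $H$. Choose $\lambda=n^{-O(1)}$ such that $\lambda P\le1$ at all points. Let $p$ equal $U$ on copies of agents and 0 elsewhere, and center it. Set all bases to $p$ and build the lists.
> 2. Refresh all rounds, computing all new coarse skeletons in one call to Lemma 4.6. Then apply Lemma 4.8.
> 3. In case (a), center $p'$, make it the new $p$, and go to Step 2.
> 4. In case (b), if $\lambda\le\nu+2q$, multiply $\lambda$ by a factor in $[1+\theta/2,1+\theta]$, keeping $O(\log n)$ bits, and go to Step 2.
> 5. Otherwise apply (T1) to the explicit arcs together with $S$, and output the result.

*Figure 1: Steps of Alg-RN-MCC.*

Let $\mathrm{gap}_\lambda(p)$ be $F_\lambda(p)$ minus the minimum of $F_\lambda$ over feasible points.

**Lemma 4.9.** *With high probability, $\mathrm{gap}_\lambda(p)\le4q$ throughout, Step 2 runs $\hat O(g^{-25})$ times, and the output is optimal.*

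**Proof.** Before centering, the initial point maximizes every slack and so minimizes $R$. The initial gap is thus at most 2. Step 3 lowers the gap by $\Omega(q)$.

In Step 4 we have $\mathrm{gap}_\lambda(p)\le2q$. Let $\lambda'=(1+\beta)\lambda$ with $\beta\le\theta$. Let $z$ be a feasible minimizer of $F_{\lambda'}$, and put $a=\mathrm{gap}_{\lambda'}(p)$. Since $F_{\lambda'}=(1+\beta)F_\lambda-\beta R$,
$$a\le2(1+\theta)q+\theta|R(z)-R(p)|.$$
The midpoint of $p$ and $z$ is feasible and $P$ is convex. Hence $R(p)+R(z)-2R(\frac{p+z}2)\le a$, and Lemma 4.2(2) gives $\sum_t\Delta_t(p,z)^2\le4a+q$. Since $\sum_t\|\psi_t\|^2\le\nu$, Lemma 4.2(1) gives
$$|R(z)-R(p)|\le\sqrt{\nu(4a+q)}+o(q).$$
Therefore $a\le3q+\sqrt{q(4a+q)}/10\le3.1q+a/5$, so $a\le4q$.

It follows that Step 3 runs $O(1)$ times for each value of $\lambda$. There are $O(\theta^{-1}\log n)=\hat O(g^{-25})$ values.

In Step 5, apply (b) to a point attaining $P_S^*$. This gives $\lambda P^*_S+\nu/2\ge\lambda P^*-2q$, so $0\le P^*-P^*_S<1$. Both numbers are integers, so they are equal. $\square$

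**Proposition 4.10.** *With high probability, Alg-RN-MCC runs in $\hat O(gkn^2)$ time.*

**Proof.** The points before and after Step 3 both have gap at most $4q$. By Lemma 4.2(2), their distances satisfy $\sum_t\Delta_t^2=O(q)$. By Cauchy–Schwarz, $\sum_t\Delta_t=O(\sqrt{kq})=O(kg^{25}\sqrt n)$. The total movement over all rounds and iterations is therefore $\hat O(k\sqrt n)$.

A coarse reset requires movement $\Omega(\tau_2)$ in its round since the previous one. A fine reset accompanies a coarse reset or requires movement $\Omega(\tau_0)$. This gives the following counts, up to factors $n^{o(1)}$.

| Operation | Number | Time for each |
|---|---|---|
| Coarse reset | $kg^{-11}$ | $g^{12}n^2$ |
| Fine reset | $kg^{-13}$ | $g^{14}n^2$ |
| Tests, lists $C_0$ and Lemma 4.8 | $g^{-25}$ | $kg^{26}n^2$ |
| Additive term of Lemma 4.6 | $g^{-25}$ | $g^{-72}n^2$ |
| Step 5 | $1$ | $kg^{26}n^2$ |

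Each row totals at most $gkn^2$. For the fourth row, use $g^{-98}\le k$. $\square$

Lemma 4.9 and Proposition 4.10 prove Theorem 4.1.

## 5 Maximizing Total Benefit

### 5.1 Valid Benefits and Social Welfare

**Theorem 5.1.** *For at most $n$ agents, at most $n$ resources and $k\le n^{O(1)}$ rounds, MaxTB-MRM with valid benefits can be solved exactly, with high probability, in time*
$$kn^{2+o(1)}/\min\{k,n^{1/4}\}^{1/100}.$$
*The benefits are accessed only through $O(nk\log n)$ comparisons of their increments, each counted as one step. The same bound holds for MRM and for maximizing utilitarian or Rawlsian welfare.*

**Proof.** Add to the $k$ copies a source $o$ and one node for each agent. Join $o$ to the node of $x_i$ by parallel unit arcs $(i,1),\dots,(i,\rho_i)$. Join that node by a unit arc to the copy of $x_i$ in each round of $K_i$. Join each resource copy to $o$ by a unit arc. Integral circulations correspond to multi-round matchings.

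The sets of arcs $(i,\ell)$ that can be saturated together form a matroid, namely a gammoid. Order these arcs by decreasing $\mu_i(\ell)-\mu_i(\ell-1)$, with smaller $\ell$ first in ties. If there are $N$ of them, give them costs $-N,\dots,-1$ in this order. All other arcs have cost 0.

An optimal circulation saturates the greedy basis for this order. The basis contains an initial segment of each agent's arcs. It also has maximum weight for the true increments, since these are nonnegative and have the same order. Thus Theorem 4.1 solves MaxTB-MRM.

The choice $\mu_i(\ell)=\ell$ gives utilitarian welfare and decides MRM. For Rawlsian welfare, order the arcs by increasing $(\ell-1)/\rho_i$, which is the order underlying the construction of Trabelsi et al. If all ratios can be made at least $r$, the arcs with $(\ell-1)/\rho_i<r$ form an independent initial segment. The greedy basis contains it. $\square$

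### 5.2 A Reduction from Triangle Detection

**Proposition 5.2.** *If utilitarian welfare with at most $n$ agents, resources and rounds can be maximized in time $T(n)$, then triangles in an $n$-vertex graph can be detected in time $T(2n)+O(n^2)$.*

**Proof.** For each vertex $i$ create a resource $y_i$ and agents $x_i$ and $x_i'$. Agent $x_i$ is compatible with $y_j$ when $ij$ is an edge. Agent $x_i'$ is compatible only with $y_i$. In round $t$, agent $x_i$ is available if $i$ is adjacent to $t$, and $x_i'$ is available otherwise. Each agent demands all its available rounds, so the rounds are independent.

The maximum matching of round $t$ has more than $n-\deg(t)$ edges exactly when two neighbors of $t$ are adjacent. $\square$

## 6 Directions for Future Work

We have not optimized the exponents. It would be interesting to know whether the case $k=n$ can be solved in the time needed to multiply two $n\times n$ matrices. Our method also requires zero costs on the repeated edges, so preferences between agents and individual resources remain to be handled. Finally, we obtain no gain on sparse compatibility graphs.

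# Technical Supplement

## A Additional Material for Section 4

### A.1 Proof of Lemma 4.2

Let $B(s)$ be the sum of (1) over the blocks of a round. Let $s,s'\ge0$ have concatenated vectors $\psi,\psi'$. At $(s+s')/2$, use the averages of their minimizers $\xi$. Convexity of $a\mapsto a_+$ gives $B(\frac{s+s'}2)\le\frac12\|\frac{\psi+\psi'}2\|^2$. By the parallelogram law,
$$B(s)+B(s')-2B(\tfrac{s+s'}2)\ge\tfrac14\|\psi-\psi'\|^2.\tag{5}$$

Now fix any points $p,z$ and a value of $\xi$ for every block. Evaluate the edge terms of (1) at $(s(p)_++s(z)_+)/2$. Each edge contributes $\hat O(n^{-0.9})$ over all its blocks. The sum over $H_t$, multiplied by $\sqrt n$, is an unbiased estimate of the full sum. Its summands are $\hat O(n^{-0.4})$, its mean is $\hat O(n^{1.1})$, and its variance is $\hat O(n^{0.7})$.

By Bernstein's inequality, the error exceeds $n^{0.855}$ with probability at most $\exp(-n^{1.01-o(1)})$. Both sums are $n^{O(1)}$-Lipschitz in the $O(n\log^2n)$ parameters of the round. A union bound over a net of size $\exp(O(n\log^3n))$ makes the estimate uniform. Replacing squares by $\varphi$ adds an error of $\hat O(n^{1.1}n^{-0.3})$.

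For admissible points, no slack of $H_t$ is clipped. Minimizing over the $\xi$ therefore gives
$$\Big|R_t\big(\tfrac{p+z}2\big)-B\big(\tfrac{s(p)_++s(z)_+}2\big)\Big|\le n^{0.86}.$$
The case $z=p$ is (1). Combining the estimate with (5) gives (2).

For (3), fix the $\xi$ and compare the sampled sums at $p$, $z$ and their midpoint. The $n$ exceptional edges contribute $\hat O(n^{0.6})$. Every other value of $\varphi$ changes by $O(n^{-0.3})$, for a total of $\hat O(n^{0.8})$. Now apply (2). $\square$

### A.2 Estimating Degrees and Distances

Consider a sum of numbers in $[0,1]$ over the edges at one vertex. By Hoeffding's inequality, $O(n^{0.7}\log n)$ fresh random matrix entries estimate it within $n^{0.65}$, with high probability. We estimate degrees in this way. All degree thresholds used below are at least $n^{0.9}$.

The minimizer in (1) is the root of $\xi-\frac1d\sum_e(1-\xi-s_e/\sigma)_+$, which has slope at least 1. Binary search on the estimates finds it within $O(n^{-0.25})$. This determines each $df_e$ within $O(n^{-0.25})$. A further sample estimates any sum $\sum_{e\ni u}d(f_e-f_e')^2$ within $O(n^{-0.15})$.

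Thus $\hat O(n^{1.7})$ time gives all $\Delta_u^2$ of a round within $\hat O(n^{-0.15})$, and all $\Delta_W^2$ within $\hat O(n^{0.85})$.

Each block contributes at most 4 to $\Delta_t^2$. Sampling $\hat O(n^{0.3})$ blocks therefore estimates $\Delta_t^2$ within $\hat O(n^{0.85})$ in $\hat O(n)$ time. These errors are negligible compared with $\varepsilon^2$ for vertices, and with $\tau_0^2$ for cells and rounds.

### A.3 Proof of Lemma 4.3

Write $\bar s=s(\bar p)$ and $\delta=\Lambda^{-5}$. An edge is *stable* at $z$ if $|s_e(z)-\bar s_e|\le\delta\bar s_e$. Let $D_u(r)$ be the larger of $n^{0.9}$ and the number of edges at $u$ with $\bar s_e\le r$.

**Claim 1.** *Suppose $e$ is unstable at $z$, $\bar s_e\le r$, and an end $v$ of $e$ is calm at $z$. Then some coordinate of $e$ in $\psi_t(z)-\psi_t(\bar p)$ has square at least $\delta^2/(512D_v(4r))$.*

**Proof of Claim 1.** Take the block $(v,\sigma,d)$ with $\sigma/4<\bar s_e\le\sigma/2$ and $4D_v(4r)\le d<8D_v(4r)$. At the base point, $\bar\xi\le D_v(4r)/d\le1/4$, and so $d\bar f_e\ge1/4$. Calmness gives $|\xi-\bar\xi|\le\delta/8$.

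Suppose $d|f_e-\bar f_e|\le\delta/8$. Then $f_e>0$, and the definition of $f_e$ gives $|s_e(z)_+-\bar s_e|\le\delta\sigma/4<\delta\bar s_e$. This forces $s_e(z)>0$ and makes $e$ stable, a contradiction. Hence $d(f_e-\bar f_e)^2>\delta^2/(64d)$. $\square$

**The cells.** Fix a power of two $\sigma\in[\eta,U]$. For each vertex $u$, choose $r_u=2\sigma4^j$ with $0\le j<\lceil\sqrt{\log n}\rceil$ such that
$$D_u(4r_u)\le2\Lambda D_u(r_u).$$
Some $j$ satisfies this with $\Lambda$ in place of $2\Lambda$, since otherwise $D_u$ would exceed $n$. Degree estimates therefore find a suitable $j$. Let $A_u$ be the set of neighbors joined to $u$ by edges of base slack at most $r_u$. Assign $u$ a *class*, which is a power of two within a factor 2 of $D_u(r_u)$.

There is one cell for each interval $[i\sigma,(i+2)\sigma)$ with integer $i$ and each pair of classes. Its sides $X'$ and $Y'$ consist of the agents and resources of the respective classes whose base potentials lie in the interval. We omit cells with an empty side. The set $W$ contains all vertices of the round whose base potentials are within $\Lambda^2\sigma$ of the interval.

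Then $A_u\subseteq W$ for $u\in X'\cup Y'$, and $A_u$ contains all neighbors of $u$ in the cell. Over all scales, a vertex lies in $O(\Lambda^2\log^3n)$ sets $W$. An edge has a home at the scale with $\sigma/2<\bar s_e\le\sigma$.

Fix a cell and let $d$ be the smaller of its two classes. By symmetry, assume it is the class of $X'$. Each $x\in X'$ has $|A_x|\le2d$. If $d\le Q$, we declare all edges of the cell unsafe, and there are at most $2Q|W|$ of them. From now on $d>Q$, so $|A_u|=D_u(r_u)\ge d/2$ for all $u\in X'\cup Y'$.

Give each such $u$ a set $N_u$ of neighbors. If $u\in Y'$ has an estimated degree of at least $d$ in the cell, call it *heavy* and let $N_u$ be its neighborhood in the cell. Otherwise let $N_u=A_u$. Always $|N_u|\ge d/2$. A vertex that is not heavy has at most $2d$ edges in the cell.

**A trial.** A trial makes three random choices.

1. Give the vertices of $W$ independent uniform priorities in $[0,1]$. The *pivot* $\pi(u)$ is the member of $N_u$ with least priority.
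2. Select each edge of the cell independently with probability $1/(Qd)$. For each selected edge $(x,y)$, join $\pi(x)$ to $\pi(y)$ in a graph $\Gamma$ on the pivots.
3. Draw $2\lceil\sqrt{\log n}\rceil$ independent partitions of $\Gamma$ by (T3), with $\beta=1/(2\Lambda\log n)$.

An edge *passes* if the pivots of its ends share a part in at least one partition. We run $\Theta(\log n)$ trials and call an edge safe if it passes all of them. With high probability, every safe edge would pass a fresh trial with probability at least $0.9$.

**Proof of (1).** With high probability every pivot has priority $O(\log n/d)$. The expected number of pivots is thus $O(|W|\log n/d)$.

We combine the greedy spanner of Althöfer et al. (1993) with the sampling argument of Karger, Klein and Tarjan (1995). Fix the pivots and scan the edges of the cell in a fixed order, growing a subgraph $\Gamma'\subseteq\Gamma$. Call an edge *new* if its pivots are at distance more than $2\log n$ in the current $\Gamma'$. If it is new and selected, add its image to $\Gamma'$.

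The graph $\Gamma'$ has girth more than $2\log n$, so its number of edges is at most a constant times the number of pivots. Each new edge is selected with probability $1/(Qd)$. The expected number of new edges is therefore $O(Q|W|\log n)$.

Any other edge has its pivots separated by one partition with probability at most $1/\Lambda$, and by all partitions with probability at most $n^{-2}$. Hence the expected number of unsafe edges is $O(Q|W|\log^2n)$. We estimate this number and redo the trials if it exceeds a suitable constant multiple of that bound. Each attempt succeeds with probability at least $1/2$.

Number the parts in binary. An edge fails a trial exactly when, for every partition, the numbers at its two ends differ in some bit. Choosing such a bit and its value at the agent, for every partition, defines a rectangle. There are $(O(\log n))^{2\lceil\sqrt{\log n}\rceil}=n^{o(1)}$ choices. This proves (1).

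**Proof of (2).** Fix any $z$ with $\Delta_W(z,\bar p)\le\tau$, and write $\Delta_u=\Delta_u(z,\bar p)$. For $u\in X'\cup Y'$, let $h_u$ be the fraction of unstable edges from $u$ to $A_u$.

If $u$ is calm, Claim 1 gives $h_u\le(1024/\Lambda)\Delta_u^2/\varepsilon^2$, which is $O(1/\Lambda)$. Otherwise $h_u\le1\le\Delta_u^2/\varepsilon^2$. Thus $\sum_uh_u\le Q/\Lambda$, and the cell has at most $2dQ/\Lambda$ unstable edges.

Now let $y$ be heavy and calm. By Claim 1, each unstable edge from $y$ to a calm $x\in X'$ contributes at least $\delta^2/(2048\Lambda d)$ to $\Delta_y^2$. There are at most $2048d/\Lambda$ such edges. At most $Q/\Lambda<d/\Lambda$ members of $N_y$ are not calm. Consequently, for every calm $u$ in the cell, the edge from $u$ to its pivot is unstable with probability $O(1/\Lambda)$ in a fresh trial.

Each edge of $\Gamma$ represents a walk $\pi(x),x,y,\pi(y)$. We bound the expected number of unstable edges on these walks, in three groups.

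- Selected edges contribute at most $(2dQ/\Lambda)/(Qd)=2/\Lambda$.
- Pivot edges of heavy ends contribute at most $2/\Lambda$, since such a pivot edge is a uniform edge of the cell at that end.
- Pivot edges of other ends contribute at most $\sum_u2dh_u/(Qd)\le2/\Lambda$.

Take a path of at most three safe edges between calm vertices $u$ and $v$. With probability at least $0.7-O(1/\Lambda)>0$, a fresh trial has three properties: all edges of the path pass, all walks represented in $\Gamma$ are stable, and the pivot edges of $u$ and $v$ are stable.

In such a trial, $u$ and $v$ are joined by a walk of $O(\Lambda\log^2n)$ stable edges. Each has base slack at most $\Lambda^2\sigma$, so its slack changes by at most $\sigma/\Lambda^3$. Summing along the walk gives a change of at most $\sigma/4$. The argument uses only the passing probabilities of the safe edges, so it holds for all $z$ simultaneously.

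**Running time.** Each vertex needs $n^{o(1)}$ degree estimates. A pivot is found by scanning $W$ in priority order, which takes $\hat O(n^{0.1})$ probes with high probability. Edges are selected by sampling pairs and looking them up, and this involves $\hat O(n^{0.2})$ pairs per cell. The total time is $\hat O(n^{1.7})$. $\square$

### A.4 Proof of Lemma 4.6

Construct the cells of all $r$ rounds by Lemma 4.3. In one round, $\sum|W|=\hat O(n)$. It thus suffices to spend $\hat O(g^{12}n|W|)$ time per cell, plus $\hat O(g^{-72}n^2)$ overall. If $|W|\le g^{12}n$, we inspect all pairs of the cell and select its skeleton edges directly. Consider the remaining cells.

**A skeleton made of rectangles.** Estimate the safe and unsafe degrees of every vertex of the cell. Call a vertex *weak* if its estimated safe degree is less than $2Q$ or less than its estimated unsafe degree. Take all unsafe edges and all edges at weak vertices. These number $\hat O(Q|W|)$.

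At any other vertex, a constant fraction of the edges are safe. Group these vertices by side and by approximate degree $2^i$. For each group, sample the opposite side at rate $\min\{1,cQ/2^i\}$, where $c$ is a large constant. Take all edges between the group and the sample. With high probability each vertex of the group gets $O(Q)$ edges, of which at least $Q$ are safe.

The edges taken meet Definition 4.4. They are exactly the edges in $n^{o(1)}$ rectangles, and they number $\hat O(\tau^2|W|)$. This gives the stated size. It remains to list them.

**Light rows and columns.** Let $\ell$ be a power of two within a factor 2 of $g^{12}|W|$. A row or column of a rectangle is *light* if it contains at most $\ell$ edges. We process together all $m$ rectangles with the same $\ell$, from all $r$ rounds. They are rectangles of the same adjacency matrix.

We find edges by random isolation, as in Seidel (1995). Pad $Y$ to size $n$ and partition it randomly into groups of size $b=\Theta(n/\ell)$, with a sufficiently small constant. For each group, multiply its $n\times b$ submatrix by a $b\times2m$ matrix. For each rectangle, this matrix has two columns: the indicator of the rectangle's resource side, and that indicator weighted by resource index.

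The product gives the number of edges in each row, group and rectangle. When this number is 1, it also identifies the edge. An edge in a light row is isolated with constant probability, so $O(\log n)$ repetitions find all such edges. The counts also tell us which rows are light. Columns are treated in the same way.

Here $b=O(g^{-24})$, so $b^4\le n$. Splitting each product into products of the shape in (T2) costs $\hat O(n(m+b^4))$ per group. Over all groups the time is
$$\hat O(n\ell m+n^2b^3).$$
This is $\hat O(g^{12}n|W|)$ per rectangle, plus $\hat O(g^{-72}n^2)$. There are $O(\log n)$ values of $\ell$.

**The remaining edges.** A rectangle has $\hat O(\tau^2|W|/\ell)=\hat O(\tau^2g^{-12})$ rows and columns that are not light. We inspect all their intersections, in time $\hat O(\tau^4g^{-24})$.

- In a small cell this is $\hat O(g^{24}n^2)$, and $|W|>g^{12}n$.
- In a large cell this is $\hat O(g^{20}n^2)$, and $|W|\ge g^8n$.

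In both cases the time is $\hat O(g^{12}n|W|)$. $\square$
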